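# The Distillation Configuration MINLP Undercuts the Petlyuk Vapor Duty by up to a Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Tumbalam Gooty, Agrawal and Tawarmalani formulated a mixed-integer nonlinear program (MINLP) that minimizes vapor duty over the regular-column distillation configurations of an $N$-component mixture. The duty of the fully thermally coupled (Petlyuk) configuration bounds its optimal value from above, and is commonly regarded as unbeatable. In this paper, we determine when the MINLP goes below this duty, and by how much, for saturated liquid feed and products. First, the two values agree for $N\le4$, but differ for $N=5$, on one of the published test cases. Second, their ratio is never below $1/2$. Third, this constant is sharp as $N\to\infty$. Fourth, the discrepancy disappears for every $N$ under linear constraints that make the family of streams closed under intersection. Finally, we show that equilibrium stages cannot reproduce our five-component solution, so the MINLP accepts operating points that are not physical.

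## 1 Introduction

Distillation configurations are usually screened with the shortcut equations of Underwood (1948), written separately for each column. Tumbalam Gooty et al. (2020) combine these equations with a description of all regular-column configurations. They solve the resulting model, MINLP (A), to a tolerance of 1% on 496 five-component cases. One feasible point is always at hand: the fully thermally coupled (FTC) configuration, whose vapor duty $VD^*$ has a closed form. They use this point to bound the flow variables.

We ask how far below $VD^*$ the optimal value of (A) can lie. The expected answer is that it cannot lie below it at all, in which case the optimal value could be found without a solver. We show that this is false.

The cause is a *crossing*, at which a distillate and a residue pass each other without mixing. Without crossings, $VD^*$ is a valid lower bound. With them, we obtain three results. First, the bound survives for four components but fails for five. Second, for six components the shortfall can exceed the 1% tolerance. Third, the worst-case ratio of the optimal value to $VD^*$ decreases to exactly $1/2$.

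In §2, we review earlier work. §3 states the problem and the main result, and §4 recalls the model. We derive lower bounds in §5, and construct solutions below $VD^*$ in §6 and §7. We conclude in §8.

## 2 The Fully Coupled Configuration

The FTC configuration contains every submixture and has one reboiler and one condenser. Its analysis rests on the fact that Underwood roots carry over through a thermal coupling (Carlberg and Westerberg, 1989). Fidkowski and Królikowski (1987) showed that it needs the least vapor among the standard ternary arrangements. Agrawal (1996) introduced satellite configurations, the smallest configurations with a crossing. Fidkowski and Agrawal (2001) compared coupled four-component systems, including the satellite, and found none better than FTC. Our result for $N\le4$ confirms their findings for all feasible points of (A).

Halvorsen and Skogestad (2003b) derived $VD^*$ for every $N$. They conjectured that no arrangement at constant pressure and without internal heat exchange does better. Later computational studies use $VD^*$ as the reference for other designs (Nallasivam et al., 2016; Jiang et al., 2018). We know of no earlier regular-column solution below $VD^*$, and of no constant-factor lower bound for (A). Our results concern the optimization model, and do not refute the conjecture for physical plants (see Remark 2).

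## 3 Problem Definition

A *case* consists of feed flows $F_1,\dots,F_N>0$ and relative volatilities $\alpha_1>\dots>\alpha_N>0$. The feed and the products are saturated liquids, as in all 496 test cases. Let $w_p=\alpha_pF_p$ and $I_q=(\alpha_{q+1},\alpha_q)$. For a vector $f$ and a given index $q$, define

$$h_f(\theta)=\sum_p\frac{f_p}{\alpha_p-\theta},\qquad A_f(\theta)=\sum_{p\le q}\frac{f_p}{\alpha_p-\theta},\qquad B_f(\theta)=\sum_{p>q}\frac{f_p}{\theta-\alpha_p},$$

omitting terms with $f_p=0$. For $f\ge0$, the function $h_f=A_f-B_f$ is nondecreasing between its poles. Let $\theta_q$ be the zero of $h_w$ in $I_q$. Then

$$V_q=A_w(\theta_q)=B_w(\theta_q),\qquad VD^*=\max_{1\le q<N}V_q. \tag{1}$$

Let $\mathrm{OPT}$ be the optimal value of (A). Since FTC is feasible, $\mathrm{OPT}\le VD^*$ (Halvorsen and Skogestad, 2003b; Tumbalam Gooty et al., 2020, §7.1). Let $\gamma_N$ be the infimum of $\mathrm{OPT}/VD^*$ over all $N$-component cases. Our main result is the following.

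**Proposition 1.** *We have*
$$1=\gamma_2=\gamma_3=\gamma_4>\gamma_5\ge\gamma_6\ge\cdots,\qquad\lim_{N\to\infty}\gamma_N=\tfrac12 .$$

The proof is completed in §7.

## 4 Problem Formulation

We restate (A) with its binary variables fixed. Every flow of component $p$ is multiplied by $\alpha_p$.

### 4.1 Admissible Configurations

A configuration is a family $Z$ of integer intervals, called *streams*, that contains $[1,N]$ and every $[p,p]$. Each $[i,j]\in Z$ with $i<j$ feeds a column, which we also call $[i,j]$. Its distillate is the longest $[i,k]\in Z$ with $k<j$. Its residue is the longest $[l,j]\in Z$ with $l>i$. We write $[i,j]\to[i,k]/[l,j]$, and call $[i,j]$ the *top parent* of $[i,k]$ and the *bottom parent* of $[l,j]$.

The configuration is admissible if $l\le k+1$ in every column and every stream other than $[1,N]$ has a parent. A split with $l=k+1$ is *sharp*.

### 4.2 Mass Balance Constraints

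A column divides its feed as $f=d+b$, where $d\ge0$ is supported on $[i,k]$ and $b\ge0$ on $[l,j]$. Its rectifying and stripping sections carry vapor flows $V^{\rm rs},V^{\rm ss}\ge0$, and its net vapor feed is $u=V^{\rm rs}-V^{\rm ss}$. The process feed has $f=w$ and $u=0$. For products we put $u=0$, counting any vapor that (A) lets out with product 1 as condensed. Every stream $c\ne[1,N]$ satisfies

$$f_c=d_{\mathrm{top}(c)}+b_{\mathrm{bot}(c)},\qquad u_c=V^{\rm rs}_{\mathrm{top}(c)}-V^{\rm ss}_{\mathrm{bot}(c)}+FR_c-FC_c. \tag{2}$$

Here a missing parent contributes zero, and $FR_c,FC_c\ge0$ are the reboiler and condenser duties.

A stream with two parents has no heat exchanger. A product with only a top (*resp.* bottom) parent has a condenser (*resp.* reboiler). For a submixture with one parent, that exchanger is optional. A condenser then enforces $u=h_f(0)$, and a reboiler enforces $u=0$. Summing (2) shows that the objective is

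$$VD=\sum_cFR_c=\sum_cFC_c .$$

### 4.3 Underwood Constraints

Each column has a threshold $\Upsilon$ and roots $\vartheta_s\in[\alpha_{s+1},\alpha_s]$, for $l-1\le s\le k$, such that

$$\max\{0,u\}\le\Upsilon\le V^{\rm rs},\qquad h_f(\vartheta_s)=u,\qquad h_d(\vartheta_s)\le\Upsilon,\qquad h_b(\vartheta_s)\ge u-\Upsilon. \tag{3}$$

The last two inequalities must bind for $l\le s\le k-1$. We call $V^{\rm rs}-\Upsilon$ the *surplus*. Define

$$R(\theta)=h_d(\theta)-V^{\rm rs},\qquad S(\theta)=h_b(\theta)+V^{\rm ss}.$$

Then $R+S=h_f-u$, and (3) gives $R(\vartheta_s)\le0\le S(\vartheta_s)$.

A root may equal a volatility if the flow of that component is zero. The undefined fraction may then take a value of the sign it has inside $I_s$ (Tumbalam Gooty et al., 2020, §5.3). With that term omitted, $R(\vartheta_s)\le0$ still holds if $\vartheta_s>\alpha_{s+1}$ or $s=k$. Likewise, $S(\vartheta_s)\ge0$ still holds if $\vartheta_s<\alpha_s$ or $s=l-1$. We use the inequalities only in these situations.

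**Lemma 1.** *A column that satisfies (3) has the following properties.*

*(i) $V^{\rm rs}\ge h_d(\theta)$ for $\theta\le\alpha_{k+1}$, and $V^{\rm ss}\ge-h_b(\theta)$ for $\theta\ge\alpha_{l-1}$.*

*(ii) For every $s$ and every $\theta\in I_s$, we have $R(\theta)\le0$ or $S(\theta)\ge0$.*

*Conversely, (iii) a sharp split of a positive feed satisfies (3) if $R(\theta)\le0\le S(\theta)$ for some $\theta\in I_k$.*

*Proof.* Part (i) follows by monotonicity from $R(\vartheta_k)\le0\le S(\vartheta_{l-1})$. It implies (ii) for $s>k$ and for $s<l-1$. For the other $s$, we have $R(\theta)\le0$ if $\theta\le\vartheta_s$, and $S(\theta)\ge0$ otherwise.

For (iii), let $\vartheta_k$ be the zero of $R+S$ in $I_k$. Monotonicity gives $R(\vartheta_k)\le0$ or $S(\vartheta_k)\ge0$, and these are equivalent. Take $\Upsilon=h_d(\vartheta_k)$. ∎

Our constructions use the classical splits in which all roots are active (see Halvorsen and Skogestad, 2003a). We call them *tight*. A tight split may be run with any nonnegative surplus.

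**Lemma 2.** *Let $f$ be positive on $[i,j]$, let $u\in\mathbb R$, and let $i<l\le k+1\le j$. There is a unique $(d,b,\Upsilon)$ with $h_d(\vartheta_s)=\Upsilon$ for all $l-1\le s\le k$. It has $d>0$ on $[i,k]$, $b>0$ on $[l,j]$, and*

$$0<\Upsilon-\max\{0,u\}\le\frac{2\|f\|_1}{\alpha_k-\alpha_{k+1}}. \tag{4}$$

*If $(k,l)=(j-1,i+1)$ and $h_f(\theta_0)=u$ for some $\theta_0\notin[\alpha_j,\alpha_i]$, then*

$$d_p=f_p\,\frac{\alpha_p-\alpha_j}{\alpha_i-\alpha_j}\cdot\frac{\alpha_i-\theta_0}{\alpha_p-\theta_0}. \tag{5}$$

*For the same split with $u=0$, formula (5) holds without its last factor, and $\Upsilon=\|f\|_1/(\alpha_i-\alpha_j)$.*

*Proof.* See §A in the Appendix. ∎

**Remark 1.** A solution of the above constraints with positive component flows and $VD\le VD^*$ extends to a feasible point of (A). The liquid flows are $V^{\rm rs}-h_d(0)$ and $V^{\rm ss}+h_b(0)$, which are nonnegative by Lemma 1(i). The flow bounds of (A) retain all points with $VD\le VD^*$.

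The model also has cuts that compare the roots of a coupled stream with those of its only parent. To satisfy them, let the root variables be the zeros of $h_f-u$ in all the gaps $I_i,\dots,I_{j-1}$. At each root of the parent, Lemma 1(ii) gives $R\le0\le S$. Hence the roots of such a distillate are no smaller, and those of such a residue no larger, as the cuts require. ∎

## 5 Lower Bounds on the Vapor Duty

Fix $q$. Let $\mathcal U$ be the set of columns with $k\le q<j$, and $\mathcal L$ the set with $i\le q<l$. The distillates of $\mathcal U$ together carry all of components $1,\dots,q$. The residues of $\mathcal L$ carry all of the others. Summing (2) over the streams with $j\le q$ (*resp.* $i>q$) gives

$$\sum_{c\in\mathcal U}V^{\rm rs}_c\le\sum_{i\le j\le q}FC_{ij}\le VD,\qquad\sum_{c\in\mathcal L}V^{\rm ss}_c\le\sum_{q<i\le j}FR_{ij}\le VD. \tag{6}$$

### 5.1 Arbitrary Configurations

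**Proposition 2.** *Every feasible point satisfies $VD\ge\max\{A_w(\alpha_{q+1}),B_w(\alpha_q)\}\ge V_q/2$ for every $q$.*

*Proof.* By (6) and Lemma 1(i), $VD\ge\sum_{c\in\mathcal U}h_{d_c}(\alpha_{q+1})=A_w(\alpha_{q+1})$. Similarly, $VD\ge B_w(\alpha_q)$. If $\theta_q$ lies in the lower half of $I_q$, then $\alpha_p-\theta_q\ge(\alpha_p-\alpha_{q+1})/2$ for $p\le q$. Hence $V_q\le2A_w(\alpha_{q+1})$. Otherwise, the same argument gives $V_q\le2B_w(\alpha_q)$. ∎

### 5.2 Configurations without Crossings

**Definition 1.** An interval $[i,j]\notin Z$ is a *crossing* if $Z$ contains $[i,n]$ for some $n>j$ and $[m,j]$ for some $m<i$.

Thus, $Z$ has no crossing exactly when it is closed under nonempty intersections.

**Proposition 3.** *If no crossing contains both $q$ and $q+1$, then $VD\ge V_q$.*

*Proof.* Let $1\le i\le q<j\le N$. Let $R_{ij}$ be the value $R(\theta_q)$ for the column $[i,n]\in Z$ with the least $n\ge j$. Let $S_{ij}$ be the value $S(\theta_q)$ for the column $[m,j]\in Z$ with the greatest $m\le i$. Each is zero if no such column exists, and we put $R_{i,N+1}=S_{0j}=0$. Then

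$$R_{ij}+S_{ij}=R_{i,j+1}+S_{i-1,j}+FC_{ij}-FR_{ij}. \tag{7}$$

For the process feed, this says $h_w(\theta_q)=0$. For other streams, it follows from (2). For $[i,j]\notin Z$, it holds by definition, with zero duties.

Moreover, $R_{ij}\le0$ or $S_{ij}\ge0$. If $[i,j]\in Z$, this is Lemma 1(ii). Otherwise one of the two numbers is zero, because $[i,j]$ is not a crossing.

Put $H_{ij}=\sum_{m\le i}R_{mj}$ and $C_{ij}=\sum_{m\le i,\,n\ge j}FC_{mn}$. We prove $H_{ij}\le C_{ij}$ by induction on $i-j$. Both sides vanish for $i=0$ and for $j=N+1$. If $R_{ij}\le0$, then $H_{ij}\le H_{i-1,j}\le C_{ij}$. If $S_{ij}\ge0$, summing (7) over the first index gives

$$H_{ij}\le H_{ij}+S_{ij}\le H_{i,j+1}+\sum_{m\le i}FC_{mj}\le C_{ij}.$$

Finally, $H_{q,q+1}=\sum_{c\in\mathcal U}R_c(\theta_q)=V_q-\sum_{c\in\mathcal U}V_c^{\rm rs}$. The condensers counted in $C_{q,q+1}$ differ from those in (6), so $V_q\le VD$. ∎

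A crossing contains neither $1$ nor $N$, and FTC has no crossing. This gives the following, where $\zeta_{i,j}$ is the binary variable of (A) that indicates $[i,j]\in Z$.

**Corollary 1.** *In every case, $\mathrm{OPT}\ge\max\{V_1,V_{N-1}\}$. The optimal value becomes exactly $VD^*$ when the following constraints are added to (A):*

$$\zeta_{i,j}\ge\zeta_{i,n}+\zeta_{m,j}-1\qquad(m<i\le j<n). \tag{8}$$

### 5.3 Four Components

**Proposition 4.** *If $N\le4$, then $\mathrm{OPT}=VD^*$.*

*Proof.* By Proposition 3, it remains to show $VD\ge V_2$ when $N=4$ and $[2,3]$ is a crossing. The feed column then sends $d$ to $X=[1,3]$ and $b$ to $Y=[2,4]$. Both $X$ and $Y$ split sharply between components 2 and 3.

First, $d_2/w_2\ge d_3/w_3$. Otherwise, take $\lambda$ strictly between these ratios, and let $\psi=h_{d-\lambda w}-\Upsilon$, with $\Upsilon$ the threshold of the feed column. The signs of $d-\lambda w$ are $(+,-,+,-)$, so $\psi\to+\infty$ at both ends of $I_1$ and of $I_3$. By (3), $\psi(\theta_1)\le0$, $\psi(\theta_2)=0$ and $\psi(\theta_3)\le0$. Hence $\psi$ has at least five zeros, counted with multiplicity. This is impossible, since its numerator has degree at most four.

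We can therefore choose $\lambda\in[0,1]$ with $d_p\ge\lambda w_p$ for $p\le2$ and $d_p\le\lambda w_p$ for $p\ge3$. Let $\xi$ and $\eta$ be the roots of $X$ and $Y$. By (6) with $q=2$,

$$VD\ge A_d(\xi)+A_b(\eta),\qquad VD\ge B_d(\xi)+B_b(\eta). \tag{9}$$

By (6) and the balance at $X$, we also have

$$VD\ge V_X^{\rm rs}+V_Y^{\rm rs}+FC_X=V^{\rm rs}_{14}+V^{\rm ss}_X+V^{\rm rs}_Y\ge h_d(\theta_2)+B_d(\xi)+A_b(\eta).$$

All three bounds equal $V_2$ at $\xi=\eta=\theta_2$. By monotonicity, one of them is at least $V_2$, except possibly when $\eta<\theta_2<\xi$. In that case, let $D=\lambda(\xi-\theta_2)-(1-\lambda)(\theta_2-\eta)$. By convexity, the two bounds in (9) are at least $V_2+A_w'(\theta_2)D$ and $V_2-|B_w'(\theta_2)|D$. One of these is at least $V_2$. ∎

## 6 Effect of a Single Crossing

Surplus vapor in one column raises the roots of the column fed by its distillate, and lowers those of the column fed by its residue. Across a crossing, the second effect can save more vapor than the first costs. The following case belongs to the test set of Tumbalam Gooty et al. (2020).

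**Proposition 5.** *For $F=(30,30,30,5,5)$ and $\alpha=(7.5625,\,3.025,\,2.75,\,1.1,\,1)$, we have $\mathrm{OPT}<VD^*$.*

*Proof.* Here $w=(226.875,\,90.75,\,82.5,\,5.5,\,5)$. To the nearest integer, $h_w$ takes the values $-59,34,-8,13$ at $2.87,2.88,1.15,1.16$. Thus $2.87<\theta_2<2.88$ and $1.15<\theta_3<1.16$.

Let $Z$ contain all intervals except $[2,3]$ and $[4,5]$, with no exchangers on submixtures. Put $q=2$, $T=[1,4]$, $X=[1,3]$ and $Y=[2,4]$. We use tight splits for

$$[1,5]\to T/[2,5],\quad T\to X/Y,\quad[2,5]\to Y/[3,5],\quad X\to[1,2]/[3,3],\quad Y\to[2,2]/[3,4].$$

Column $T$ has surplus $\Delta\ge0$, and the other four have none.

Let $x$ and $y$ be the feeds of $X$ and $Y$, which do not depend on $\Delta$. For the feed column, $R$ and $S$ vanish at $\theta_1,\dots,\theta_4$. So (5) applies to $T$ with $\theta_0=\theta_4$, and to $[2,5]$ with $\theta_0=\theta_1$. It gives

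$$x_1=w_1,\qquad x_2<\tfrac{2.025}{6.5625}w_2<28.01,\qquad x_3>\tfrac{1.65}{6.5625}w_3>20,$$
$$y_2=w_2-x_2>62.7,\qquad y_4<\left(\tfrac{0.1}{6.5625}+\tfrac{0.1}{2.025}\right)w_4<0.36.$$

Tightness also gives

$$h_x(\theta_s)-u_X=-\Delta,\qquad h_y(\theta_s)-u_Y=\Delta\qquad(s=2,3). \tag{10}$$

*Feasibility.* At $\Delta=0$, the roots $\xi,\eta\in I_2$ of $X,Y$ equal $\theta_2$. Hence $V^{\rm rs}_Y=y_2/(\alpha_2-\theta_2)>400$ and $V^{\rm ss}_X=x_3/(\theta_2-\alpha_3)>150$. Also, $V^{\rm ss}_{25}>V^{\rm ss}_{15}=\|w\|_1/6.5625>62$. The remaining three splits are sharp. We give them the vapor flows below, which satisfy (2), and test them at the indicated $\theta$.

| Split | $V^{\rm rs}$ | $V^{\rm ss}$ | $\theta$ | $h_d(\theta)$ | $-h_b(\theta)$ |
|---|---|---|---|---|---|
| $[1,1]/[2,2]$ | $V^{\rm rs}_X+V^{\rm rs}_Y>400$ | $V^{\rm rs}_Y>400$ | $5$ | $<89$ | $<46$ |
| $[3,4]/[5,5]$ | $140$ | $140+V^{\rm ss}_{25}>200$ | $1.03$ | $<127$ | $<167$ |
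| $[3,3]/[4,4]$ | $V^{\rm ss}_X>150$ | $V^{\rm ss}_X+V^{\rm ss}_Y-140>10$ | $2$ | $\le110$ | $<7$ |

The condition of Lemma 1(iii) holds strictly, so it persists for small $\Delta>0$.

*Objective.* The only condenser is at product 1. Hence $VD(\Delta)=A_x(\xi)+A_y(\eta)$ and $VD(0)=V_2$. Put $m_p=x_p/(\alpha_p-\theta_2)^2$ and $n_p=y_p/(\alpha_p-\theta_2)^2$. By (10), $h_x(\xi)=h_x(\theta_2)+\Delta$ and $h_y(\eta)=h_y(\theta_2)-\Delta$. Therefore

$$VD'(0)=\frac{m_1+m_2}{m_1+m_2+m_3}-\frac{n_2}{n_2+n_3+n_4}.$$

Let $g_p=(\alpha_p-\theta_2)/(\alpha_p-\theta_3)$, and note that $g_3<0$. Subtracting the cases $s=2,3$ of (10) gives $\sum m_pg_p=\sum n_pg_p=0$. Consequently,

$$|g_3|\left(\frac{m_3}{m_1+m_2}-\frac{n_3+n_4}{n_2}\right)=\frac{m_1}{m_1+m_2}(g_1-g_2)-\frac{n_4}{n_2}(g_4-g_3).$$

The bounds above give $m_1>10$, $m_2<1340$, $n_2>2600$, $n_4<0.115$, $g_1-g_2>0.6$ and $g_4-g_3<36$. The right side thus exceeds $0.0044-0.0016>0$. Hence $VD'(0)<0$, and $VD(\Delta)<V_2\le VD^*$ for small $\Delta>0$. ∎

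**Remark 2.** For $\Delta>0$, this point is not a limit of stagewise plants with the same layout. In such a plant, each stream is an equilibrium stage. Each section is a finite chain of equilibrium stages with constant flows $L,V>0$. Products 2 and 3 are drawn from the liquid on their stages.

For a liquid composition $z$, put $\ell(z)=\sum_p\alpha_pz_p/(\alpha_p-\theta_2)$. Consider adjacent stages with liquid $z$ below and $z'$ above. The net upward molar flows are $\nu_p=V\alpha_pz_p/(\alpha\cdot z)-Lz'_p$. Substitution gives Underwood's identity

$$\sum_p\frac{\alpha_p\nu_p}{\alpha_p-\theta_2}-V=\frac{V\theta_2}{\alpha\cdot z}\,\ell(z)-L\,\ell(z').$$

So the property $\ell>0$ passes downward where the left side is positive, and upward where it is negative.

At our point, the left side is $R(\theta_2)$ in a rectifying section and $-S(\theta_2)$ in a stripping section. It equals $-\Delta$ throughout $T$. Since $\eta<\theta_2<\xi$, it is positive in the rectifying section of $Y$ and in the stripping section of $X$. These signs persist in any plant with nearby flows. In such a plant, $\ell>0$ passes from product 2 down to $Y$, up through $T$ to $X$, and down to product 3. But nearly pure component 2 has $\ell>0$, and nearly pure component 3 has $\ell<0$. This is a contradiction. ∎

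With one more component, a single crossing can lower the objective by more than 1%.

**Example 1.** We show that $\gamma_6\le791/800$. Let $a=25/7$,

$$\alpha=5+(a+\delta,\,a,\,1,\,-1,\,-a,\,-a-\delta),\qquad w=(\delta^2,\delta^2,1,1,\delta^2,\delta^2),$$

and let $\delta\downarrow0$. Then $\theta_3=5$, $V_3\to1$, and $\theta_4,\theta_5\to5-a$. Let $Z$ omit only $[1,2]$, $[3,4]$ and $[5,6]$, with no exchangers on submixtures. Every column containing components 3 and 4 is tight. Among these, only $[2,5]$ has a surplus, equal to $63/800$.

By (5), the limiting flows of components 3 and 4 are $(16/25,9/25)$ in $[1,5]$ and $[1,4]$, and zero in $[2,5]$. They are $(7/16,0)$ in $[1,3]$, and $(81/400,144/400)$ in $[2,4]$. Hence $V^{\rm rs}_{14}\to7/16$. Column $[2,4]$ has $u=h_f(5)+63/800\to-63/800$, so its root in $I_3$ tends to $5+1/7$. Thus $V^{\rm rs}_{24}\to189/800$ and, by symmetry, $V^{\rm rs}_{35}=V^{\rm ss}_{24}\to252/800$.

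Set $V^{\rm ss}_{13}=V^{\rm ss}_{23}=V^{\rm rs}_{35}$. Then (2) gives $V^{\rm rs}_{13}=V^{\rm rs}_{14}+V^{\rm rs}_{35}$ and $V^{\rm rs}_{23}=V^{\rm rs}_{24}$. For column $[i,3]$, Lemma 1(iii) applies at $\theta=\alpha_i-\delta/2$, because $h_d\to0$ and $\limsup(-h_b)\le\frac{16}{25(a-1)}<\frac14$. Columns $[4,5]$ and $[4,6]$ are treated symmetrically. The condensers are at products 1 and 2, so $VD\to(350+252+189)/800=791/800$. ∎

## 7 Effect of Many Crossings

We now show that Proposition 2 is sharp. Two key components are separated gradually in a binary tree of columns. Nearly empty columns join neighbors on each level, so that one small vapor flow serves the whole level. These joining columns resemble the heat and mass integration sections studied by Jiang et al. (2018), but here they are ordinary columns of an admissible configuration.

Let $n\ge2$, $M=2^n$, $N=2M+3$ and $q=M+1$. Write $\langle x,y\rangle=[x+1,\,q+1+y]$. Besides the products, $Z$ contains:

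- the *tree streams* $P_{r,m}=\langle m2^{n-r},(m+1)2^{n-r}\rangle$, for $0\le r\le n$ and $0\le m<2^r$;
- the streams $G_{r,t}=\langle t2^{n-r-1},(t+2)2^{n-r-1}\rangle$, for $0\le r<n$ and $0\le t\le2^{r+1}-2$, where $G_{r,2m}=P_{r,m}$ and those with odd $t$ are called *links*;
- the *supply streams* $\langle x,M+1\rangle$, where $x$ is zero or the first coordinate of a link;
- the streams $[i,q]$ for $i<q$, and $[q+1,j]$ for $j>q+1$.

If $2^s$ is the largest power of two dividing $x>0$, the tree streams that begin at $x$ have lengths $1,2,\dots,2^s$. At most one link begins there, and its length is $2^{s+1}$. The same holds for second coordinates. Hence the splits are

$$G_{r,t}\to P_{r+1,t}/P_{r+1,t+1},\qquad P_{n,m}\to[m+1,q]/[q+1,q+2+m],$$
$$[i,q]\to[i,i]/[i+1,q],\qquad[q+1,j]\to[q+1,j-1]/[j,j].$$

The process feed $\langle0,M+1\rangle$ splits into $P_{0,0}=[1,N-1]$ and $[2,N]$. Every other supply stream has its link as distillate. Its residue is the next supply stream or, for the last one, $[q+1,N]$. So $Z$ is admissible. On each level $r\ge1$, the first tree stream has only a top parent, the last has only a bottom parent, and the others have both.

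**Proposition 6.** *For all $K\ge4$ and $n\ge2$, with $N=2^{n+1}+3$,*

$$\gamma_N\le\frac12+\frac7K+\frac12\left(1-\frac1{(K+1)^2}\right)^{n/2}+(n+1)\left(\frac23\right)^n .$$

*Proof.* See §B in the Appendix. ∎

*Proof of Proposition 1.* Given a case, add a lightest component with $w_0=1$ and $\alpha_0\to\infty$. Remove it in a first, sharp split with a condenser and a reboiler. The residue is the original saturated liquid feed. By (4), the added duty tends to zero, and the quantities $V_1,\dots,V_{N-1}$ tend to their original values. Hence $\gamma_{N+1}\le\gamma_N$.

Propositions 4 and 5 give the claims for $N\le5$. Proposition 2 gives $\gamma_N\ge1/2$. Letting $n\to\infty$ and then $K\to\infty$ in Proposition 6 gives the limit. ∎

## 8 Concluding Remarks

The FTC duty is the optimal value of MINLP (A) for up to four components, and whenever the maximum in (1) occurs at $q=1$ or $q=N-1$. In general, it determines the optimal value only up to a factor of two, and this factor cannot be improved. The model checks each column separately, and does not require coupled columns to agree on the compositions they exchange. Remark 2 shows that this omission already affects a published test case.

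The constraints (8) restore the value $VD^*$. However, they discard all configurations with crossings, including any that would be useful in a ranklist. It remains open to find constraints that remove only the spurious operating points, and to determine $\gamma_5$ and the rate at which $\gamma_N$ approaches $1/2$.

## Appendix

### A Proof of Lemma 2

We have $d_p=f_p$ for $p<l$. The $k-l+2$ equations are linear in the $k-l+2$ unknowns $d_l,\dots,d_k,\Upsilon$. A solution of the homogeneous system gives a rational function with $k-l+2$ zeros and a numerator of degree at most $k-l+1$. That function vanishes, so the system has a unique solution.

The function $h_d-\Upsilon$ has a zero $\phi_s\in I_s$ for each $i\le s\le k$. For $s\ge l-1$, it is $\vartheta_s$. For $s<l-1$, it exists because $d_s,d_{s+1}>0$. Counting degrees, and then taking residues, gives

$$h_d(\theta)-\Upsilon=-\Upsilon\prod_{s=i}^k\frac{\phi_s-\theta}{\alpha_s-\theta},\qquad d_p=\Upsilon(\alpha_p-\phi_p)\prod_{s\ne p}\frac{\phi_s-\alpha_p}{\alpha_s-\alpha_p}.$$

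By interlacing, every $d_p$ has the sign of $\Upsilon$. Since $d_i=f_i>0$, all are positive. The symmetric argument for $h_b+\Upsilon-u$ shows that $b_l,\dots,b_j$ and $\Upsilon-u$ are positive.

The upper bound in (4) follows from $\Upsilon=h_d(\vartheta_k)$ if $\vartheta_k$ lies in the lower half of $I_k$. Otherwise, it follows from $\Upsilon-u=-h_b(\vartheta_k)\le\sum_{p>k}b_p/(\vartheta_k-\alpha_p)$.

For (5), multiply $h_f-u$ by $\frac{\theta-\alpha_j}{\alpha_i-\alpha_j}\cdot\frac{\alpha_i-\theta_0}{\theta-\theta_0}$, omitting the second factor if $u=0$. The product is bounded at infinity, and its only poles are simple ones at $\alpha_i,\dots,\alpha_{j-1}$. It therefore has the form $h_d-\Upsilon$ with $d$ as in (5), and it vanishes at every $\vartheta_s$. Letting $\theta\to\infty$ gives $\Upsilon$. ∎

### B Proof of Proposition 6

Fix $a_1>\dots>a_{N-1}$ with

$$a_1,\dots,a_{q-1}\in(K,K+1),\qquad a_q=1,\qquad a_{q+1}=-1,\qquad a_{q+2},\dots,a_{N-1}\in(-K-1,-K).$$

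Let $\alpha_p=1/\varepsilon+a_p$ for $p<N$, and $\alpha_N=1$. Let $w_q=w_{q+1}=1$, and $w_p=\varepsilon$ otherwise. All limits are taken as $\varepsilon\downarrow0$ with $n$ and $K$ fixed. Then $V_q\to1$. From Step 2 on, we measure $\theta$ from $1/\varepsilon$.

**Step 1: Component flows.** All supply, link and tree columns use tight splits. The supply columns and the leaves $P_{n,m}$ have no surplus. The supply streams, the links and $P_{0,0}$ have no exchangers, so (2) determines their vapor feeds.

On each level $r\ge1$, the first tree stream has a condenser, so $u=\sum_pf_p/\alpha_p\to0$. The last has a reboiler, so $u=0$. For the others, we prescribe

$$u=0\quad(r<n),\qquad u=(f_q-f_{q+1})/2\quad(r=n).$$

Lemma 2 now determines all component flows recursively, and they are positive. Step 3 provides vapor flows that realize the prescribed values of $u$.

By Lemma 2, the residue and the threshold of the feed column tend to zero. By (4) and induction, $f$, $u$ and $\Upsilon$ tend to zero in every later supply column and in every link.

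**Step 2: Limits in the tree.** Consider $P_{r,m}=[i,j]\to[i,k]/[l,j]$ with $r<n$. Assume inductively that its flows of components $q$ and $q+1$ have positive limits $f^+$ and $f^-$. Put $a=a_{l-1}$ and $z=-a_{k+1}$, both in $(K,K+1)$. Away from the poles, $h_f-u$ tends to

$$\bar h(\theta)=\frac{f^+}{1-\theta}-\frac{f^-}{1+\theta}.$$

This function is negative for $\theta>1$, positive for $\theta<-1$, and has one zero $\sigma\in(-1,1)$. Since $h_f-u$ increases in each gap, $\vartheta_{l-1}\to a$, $\vartheta_q\to\sigma$ and $\vartheta_k\to-z$.

By (4), $(d_q,d_{q+1},\Upsilon)$ is bounded. Take any limit point $(d^+,d^-,\bar\Upsilon)$, and let

$$\bar R(\theta)=\frac{d^+}{1-\theta}-\frac{d^-}{1+\theta}-\bar\Upsilon .$$

The function $h_d$ has no pole at $-z$, and $h_b$ has none at $a$. We may thus pass to the limit in $h_d(\vartheta_k)=h_d(\vartheta_q)=\Upsilon$ and $h_b(\vartheta_{l-1})=u-\Upsilon$. This gives $\bar R(-z)=\bar R(\sigma)=0$ and $\bar R(a)=\bar h(a)$.

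So $\bar R(\theta)-\bar h(\theta)\frac{\theta+z}{a+z}$ has three zeros and a numerator of degree at most two. It vanishes, and therefore the limits exist and equal

$$d^\pm=\frac{z\pm1}{a+z}f^\pm,\qquad b^\pm=\frac{a\mp1}{a+z}f^\pm,\qquad\bar\Upsilon=\frac{f^++f^-}{a+z}. \tag{11}$$

The links contribute nothing in the limit, so $d^\pm$ and $b^\pm$ are the limiting feeds of the two children. This completes the induction. Write $f^\pm_{r,m}$ for the limits at $P_{r,m}$. We draw three consequences from (11).

(a) The four fractions multiplying $f^\pm$ are at most $\frac{K+2}{2K+1}\le\frac23$. Hence $f^\pm_{r,m}\le(2/3)^r$, and $\bar\Upsilon\le(2/3)^r/K$ on level $r<n$.

(b) Let $\mu=\sqrt{1-(K+1)^{-2}}$. Since $\sqrt{z^2-1}+\sqrt{a^2-1}\le\mu(a+z)$, we have $\sum_m(f^+_{r,m}f^-_{r,m})^{1/2}\le\mu^r$.

(c) Every partial sum $\sum_{m\le t}(f^+_{r,m}-f^-_{r,m})$ is nonnegative. Indeed, $d^+-d^-\ge\frac z{a+z}(f^+-f^-)$. So each partial sum on level $r+1$ is at least a convex combination of partial sums on level $r$, the empty sum included.

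**Step 3: Vapor flows on level $r<n$.** Let $v_r=(2/3)^r/K+(2/3)^n$. Define

$$V^{\rm rs}(G_{r,0})=v_r,\qquad V^{\rm ss}(G_{r,t})=V^{\rm rs}(G_{r,t})-u(G_{r,t}),\qquad V^{\rm rs}(G_{r,t+1})=V^{\rm ss}(G_{r,t})+u(P_{r+1,t+1}).$$

These flows satisfy (2) at the tree streams of level $r+1$ that have two parents. The exchangers close the balance at the two ends, and the condenser duty is at most $v_r$.

Every $u(G_{r,t})$ tends to zero. Hence $V^{\rm rs}(G_{r,t})\to v_r$ for $r<n-1$. For $r=n-1$, facts (a) and (c) give

$$\lim V^{\rm rs}(G_{r,t})=v_r+\frac12\sum_{m=1}^t(f^+_{n,m}-f^-_{n,m})\ge v_r-\frac12\left(\frac23\right)^n .$$

In both cases, the limit exceeds $(2/3)^r/K$. By (a) and Step 1, all these columns have positive surplus for small $\varepsilon$.

**Step 4: The leaves.** For a leaf with two parents, the limiting feed equation is $\bar h(\theta)=(f^+-f^-)/2$. Its root in $(-1,1)$ is $(\sqrt{f^-}-\sqrt{f^+})/(\sqrt{f^-}+\sqrt{f^+})$. Therefore

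$$V^{\rm rs}\to\tfrac12\left(f^++\sqrt{f^+f^-}\right),\qquad V^{\rm ss}\to\tfrac12\left(f^-+\sqrt{f^+f^-}\right).$$

For the two end leaves, $u\to0$ and both flows tend to $(f^++f^-)/2$. Since $\sum_mf^+_{n,m}=1$, facts (a) and (b) give

$$\lim\sum_mV^{\rm rs}(P_{n,m})\le\tfrac12+\tfrac12\mu^n+(2/3)^n. \tag{12}$$

**Step 5: The remaining columns.** The submixtures $[i,q]$ and $[q+1,j]$ have no exchangers. Give each $[i,q]$ the flow $V^{\rm ss}=2/K$, supplied by the reboiler of product $q$. By (2), its $V^{\rm rs}$ equals $V^{\rm rs}(P_{n,i-1})$, plus $2/K$ if $i=1$. This has a positive limit. At a fixed $\theta\in(a_{i+1},a_i)$ with $\theta>K$, we have $h_d(\theta)\to0$ and $\limsup(-h_b(\theta))\le1/(K-1)<2/K$. So Lemma 1(iii) applies for small $\varepsilon$.

Symmetrically, give each $[q+1,j]$ the flow $V^{\rm rs}=2/K$, removed by the condenser of product $q+1$. Its $V^{\rm ss}$ equals that of its bottom parent, plus $2/K$ if $j=N$, and again has a positive limit. Lemma 1(iii) applies at a fixed $\theta<-K$ in the gap between components $j-1$ and $j$.

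**Step 6: The objective.** The condensers on the first tree streams have total duty at most $\sum_{r<n}v_r\le3/K+n(2/3)^n$. Those of products $1,\dots,q-1$ have total duty $2/K+\sum_mV^{\rm rs}(P_{n,m})$. That of product $q+1$ has duty $2/K$, and there are no others. By (12),

$$\limsup VD\le\frac12+\frac7K+\frac12\mu^n+(n+1)\left(\frac23\right)^n .$$

Remark 1 and $\mathrm{OPT}\le VD^*$ give $\mathrm{OPT}\le VD$. Since $VD^*\ge V_q\to1$, the proposition follows. ∎
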